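# The Cost of Bounding the Monomial Coefficients of Barrier Certificates in Stochastic Safety and Reach-avoid Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue gave necessary and sufficient barrier-like conditions for stochastic discrete-time systems and solved them over polynomials with coefficients in $[-100,100]$. For two classes of systems, we determine up to constant factors how much probability is lost by using degree at most $d$ and monomial coefficients at most $B$, when $N=\min\{d,\log B\}$ is large. The first class consists of scalar, mean-square stable linear systems with a uniformly distributed gain that can exceed one in modulus. With safe set $[-R,R]$, and apart from finitely many initial states and even integer tail exponents, the safety gap has order $1/N$ for $R<1$, $N^{-2}+(dN)^{-1/2}$ for $R=1$, and $N^{-\mu}+1/d$ for $R>1$, with $\mu$ explicit. The second class consists of reach-avoid problems on bounded semi-algebraic sets in any dimension, with regular transition densities and bounded mean exit time. If the value function has a reachable jump inside $(-1,1)^n$, the gap has order $1/N$. In particular, both of Xue's examples have a positive gap that no degree closes, for every finite $B$.

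## I. Introduction

A converse theorem for barrier certificates says that every true specification has a certificate. Xue [1] proved such theorems for infinite-horizon safety and, under additional assumptions, for reach-avoid specifications. To compute certificates, [1] uses sum-of-squares (SOS) programs in which the coefficients of all unknown polynomials are confined to $[-100,100]$. The reported thresholds improve with the degree. This paper asks how far that improvement can go.

For the two examples of [1], it stops short of the true probability. Let $d$ bound the degree and $B$ the monomial coefficients. For large $d$ and $B$, we prove that the best certifiable threshold misses the true probability by

$$\Theta\Big(\frac1d+\frac1{\sqrt{d\log B}}+\frac1{\log^2B}\Big)\quad\text{and}\quad\Theta\Big(\frac1d+\frac1{\log B}\Big)$$

in the safety and the reach-avoid example, respectively. Certifying within a margin $\delta$ therefore needs coefficients of size $e^{\Omega(\delta^{-1/2})}$ and $e^{\Omega(1/\delta)}$, whatever the degree. The first estimate concerns the SOS program of [1] itself, including its multipliers. The second concerns the barrier polynomial, and its lower bound passes to every SOS encoding.

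Both estimates are instances of more general results. Theorem 1 treats scalar mean-square stable systems with a uniform gain, under the nondegeneracy conditions of Assumption 1. As the safe interval grows, the exponent of $\log B$ climbs by integer steps until it reaches the tail exponent of the system. Theorem 2 treats reach-avoid problems in any dimension that have regular densities, bounded mean exit time and a reachable jump of the value function in $(-1,1)^n$. For that class, moving the origin removes the effect of $B$ (Theorem 3). However, a certificate that tolerates relative coefficient errors $\zeta$ loses order $1/\log(1/\zeta)$, wherever the origin is placed (Theorem 4).

The reason is that bounded coefficients limit the length scale a polynomial can resolve. In the range that matters here, this scale is $1/N$ inside $(-1,1)$, $(dN)^{-1/2}$ at $\pm1$, and $1/d$ outside. The Bellman equation carries the jump at the boundary of the safe set into the interior, where the resolution is poorest.

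## Related Work

Stochastic barrier certificates were developed in [4]. The converse results of [1] were extended to compact initial sets by Xue and Ong [2], whose computations use the same interval $[-100,100]$. The closest result is [3]. It proves that polynomial reach-avoid certificates exist, and that an SOS hierarchy is complete, for strict margins and uniformly absolutely continuous kernels. That theorem places no bound on the coefficients. We show that completeness fails under every fixed bound, and we determine the loss.

A polynomial system with no polynomial certificate of almost-sure reachability is given in [5]. Upper bounds on convergence in the degree, for exit problems of diffusions, appear in [6]. O'Donnell [7] and Raghavendra and Weitz [8] constructed constraint systems in many variables whose low-degree SOS proofs need huge coefficients. Our lower bounds hold for a fixed scalar system and for all degrees at once.

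Approximation with restricted coefficients is a classical subject [9], and Shen and Serkh [10] relate monomial coefficient size to numerical stagnation. The scale $\sqrt d$ at the point $1$ is familiar from Borwein, Erdélyi and Kós [11]. Our treatment of the degree follows classical one-sided approximation [12] by band-limited functions [13], and Lemma 1 is a variant of Bernstein's lower bound for approximating $|x|^s$ [14]. The contribution here is the matching pair of bounds in $(d,B)$ for certificates, which must satisfy the Bellman inequality exactly.

Section II states the problem and the approximation tools. Sections III and IV treat safety and reach-avoid verification. Section V applies the results to the examples of [1], and Section VI concludes.

## II. Preliminaries

For a real polynomial $p$, let $\|p\|$ be the largest modulus of its monomial coefficients. Put

$$\mathcal P(d,B)=\{p\mid \deg p\le d,\ \|p\|\le B\},\qquad N=\min\{d,\log B\}.$$

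One of $d,B$ may be infinite. The set of SOS polynomials is $\Sigma[x]$; in one variable it is the set of nonnegative polynomials. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, the sets and the initial state, but not on $d$, $B$ or the parameters $\nu,k$ used below. We write $\asymp$ for equality up to such constants.

### A. Problem Statement

Consider $x(l+1)=f(x(l),\theta(l))$ in $\mathbb R^n$, with i.i.d. disturbances $\theta(l)\in\Theta$ and initial state $x_0$. Write $Pv(x)=\mathbb E_\theta[v(f(x,\theta))]$. Let $\mathcal X$ be the safe set, $\mathcal X_r\subseteq\mathcal X$ the target, $\mathcal Y=\mathcal X\setminus\mathcal X_r$, and $\tau$ the first time outside $\mathcal Y$.

Let $V(x)$ be the probability of ever leaving $\mathcal X$, and let $W(x)$ be the probability of reaching $\mathcal X_r$ before leaving $\mathcal X$. Then $V=PV$ on $\mathcal X$ and $W=PW$ on $\mathcal Y$.

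**Definition 1.** A *safety certificate* is a polynomial $v$ with

$$v\ge Pv\ \text{ on }\mathcal X,\qquad v\ge1\ \text{ off }\mathcal X,\qquad v\ge0\ \text{ on }\mathbb R^n. \tag{1}$$

Its *gap* is $v(x_0)-V(x_0)$.

**Definition 2.** A *reach-avoid certificate* is a polynomial $v$ such that, for some $\gamma\in(0,1]$,

$$v\le\gamma Pv\ \text{ on }\mathcal Y,\qquad v\le1\ \text{ on }\mathcal X_r,\qquad v\le0\ \text{ off }\mathcal X. \tag{2}$$

Its *gap* is $W(x_0)-v(x_0)$.

By [1, Theorems 1–3], condition (1) implies $v\ge V$. For bounded $\mathcal X$, condition (2) implies $v\le W$, provided that $\gamma<1$ or that $\tau<\infty$ almost surely from every state. The gap is thus the true probability minus the best threshold that $v$ certifies. We seek its infimum over $\mathcal P(d,B)$.

### B. Approximation Tools

We use three classical facts [14], the last two also after rescaling the interval.

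- **(F1)** $\|p\|$ is at most the maximum of $|p|$ on the closed unit polydisc.
- **(F2)** If $\deg p\le D$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le|z+\sqrt{z^2-1}|^D$, with the branch of larger modulus. This is at most $(2|z|)^D$ for real $|z|\ge1$ and at most $e^{CD}$ on a fixed disc. It is at most $e^{CD|\operatorname{Im}z|}$ when $\operatorname{Re}z$ lies in a fixed compact subset of $(-1,1)$.
- **(F3)** If $\deg p\le D$, then $\max_{[-1,1]}|p|\le(D+1)^2\int_{-1}^1|p|$.

All lower bounds come from the following lemma.

**Lemma 1.** Let $F$ be bounded and measurable on $[\xi-r_0,\xi+r_0]$, and suppose that

$$F(\xi+y)=p_0(y)+H(y)+o(|y|^s)\qquad(y\to0,\ y\neq0).$$

Here $s\ge0$, $p_0$ is a polynomial, and $H(y)=c_\pm|y|^s$ for $\pm y>0$ is real and not a polynomial. For each $C_0>0$ there is $c>0$ such that the following holds for all large $N$ and all $r\in[N^{-2},r_0]$. If a polynomial $v$ satisfies $|v(z)|\le e^{C_0N}$ on the disc $|z-\xi|\le r$, then

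$$\int_{\xi-r}^{\xi+r}\frac{|v(x)-F(x)|}{(1+N|x-\xi|/r)^2}\,dx\ \ge\ c\,(r/N)^{s+1}.$$

*Proof.* Put $j=\lceil(C_0+1)N\rceil$ and $\lambda=3j/r$. Fix an integer $M\ge s+2$, and define

$$\psi(z)=e^{iz}(1-iz)^{-M},\qquad\omega(y)=\lambda\,\psi(\lambda y)\,(1-y^2/r^2)^j.$$

In the closed upper half-plane, $\psi$ is holomorphic and $|\psi(z)|\le e^{-\operatorname{Im}z}(1+|z|^2)^{-M/2}$.

Deform $[-r,r]$ into the two segments $y=\pm r(1-t)+irt$, $0\le t\le1$. On them, $|\omega|\le\lambda(2\sqrt2\,te^{-3t})^j\le\lambda e^{-j}$. Hence

$$\Big|\int_{-r}^r(v(\xi+y)-p_0(y))\,\omega(y)\,dy\Big|\le Cje^{-N}=o(\lambda^{-s}).$$

Next substitute $y=z/\lambda$. We have $|F(\xi+y)-p_0(y)|\le C|y|^s$ for $y\ne0$, and $(1-z^2/(9j^2))^j\to1$. Dominated convergence gives, uniformly in $r$,

$$\lambda^s\int_{-r}^r(F(\xi+y)-p_0(y))\,\omega(y)\,dy\ \longrightarrow\ \int_{\mathbb R}H\psi .$$

Rotating both half-lines to the positive imaginary axis shows that the limit equals

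$$\big(c_+e^{i\pi(s+1)/2}+c_-e^{-i\pi(s+1)/2}\big)\int_0^\infty\frac{t^se^{-t}}{(1+t)^M}\,dt .$$

It vanishes only if $c_-=e^{i\pi s}c_+$, which for real $c_\pm$ means that $H$ is a polynomial. Therefore $|\int_{-r}^r(v-F)(\xi+y)\,\omega(y)\,dy|\ge c\lambda^{-s}$. The bound $|\omega(y)|\le C\lambda(1+\lambda|y|)^{-2}$ finishes the proof. ∎

For the constructions, fix a real even Schwartz function $K$ on $\mathbb R^n$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Then $\int K=1$ and all higher moments vanish. Put $K_\nu(x)=\nu^nK(\nu x)$.

For each $M>n$, fix also an even function $E_M\asymp(1+|x|)^{-M}$ with Fourier support in the unit ball. One is obtained by convolving $(1+|x|)^{-M}$ with a nonzero, nonnegative, even Schwartz function that has such Fourier support.

**Lemma 2.** Fix $L>0$ and let $\nu\ge1$. Let $F:\mathbb R^n\to\mathbb R$ be continuous, with $|F|\le e^\nu$ and Fourier support in the ball of radius $\nu$. Then $F$ has a Taylor polynomial $\tilde F$ at $0$ of degree at most $C\nu$ such that $|F-\tilde F|\le e^{-\nu}$ and $|\tilde F|\le e^{C\nu}$ on the complex ball $|z|\le L$.

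*Proof.* By the Paley–Wiener theorem, $F$ is entire and $|F(z)|\le e^{\nu+\nu|z|}$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $2^{-j}e^{\nu(1+2L)}$ on $|z|\le L$. Sum these bounds. ∎

We call $\tilde F$ a *truncation* of $F$. The next lemma, proved in the Appendix, gives a change of variable that magnifies a neighborhood of a point $\xi\ge1$ and stays bounded on the unit disc.

**Lemma 3.** Fix $L>1$. For odd $k\ge1$ and $\xi\in[1,L]$, put $w_\xi=(\sqrt k+k(\xi-1))^{-1}$. There is a real polynomial $g_\xi$ of degree at most $4k$, depending continuously on $\xi$, such that:

1. $g_\xi$ is increasing on $\mathbb R$ and $g_\xi(\xi)=0$;
2. $|g_\xi|\le C$ on the closed unit disc and on $[-L,L]$;
3. $|g_\xi(x)|\ge c\min\{1,|x-\xi|/w_\xi\}$ for real $x$.

The constants depend only on $L$.

## III. Safety Verification

This section determines the gap for the family

$$x(l+1)=A(l)\,x(l),\qquad A(l)\text{ uniform on }[-a,b],\qquad\mathcal X=[-R,R], \tag{3}$$

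where $a>1$, $0<b\le a$ and $\rho:=\mathbb E[A^2]<1$. The convex function $s\mapsto\mathbb E|A|^s$ equals $1$ at $0$, is below $1$ at $2$, and tends to infinity. So there is a unique *tail exponent* $\kappa>2$ with $\mathbb E|A|^\kappa=1$. Define

$$\xi_j=Ra^{-j},\qquad m=\min\{j\ge0\mid\xi_j<1\},\qquad\mu=\min\{m+1,\kappa\},$$

and let $\mathcal Z=\{Ra^{-i}b^{-j}\mid i,j\ge0,\ i+j\le m\}$.

**Assumption 1.** The exponent $\kappa$ is not an even integer, $0<|x_0|<R$, and $|x_0|\notin\mathcal Z$.

With $h(x)=x^2-R^2$, the SOS encoding of (1) used in [1] is

$$v-Pv+s_0h\in\Sigma[x],\qquad v-1-s_1h\in\Sigma[x],\qquad v,s_0,s_1\in\Sigma[x]. \tag{4}$$

Let $\Delta_S(d,B)$ be the infimum of the gap over solutions with $v,s_0,s_1\in\mathcal P(d,B)$. We first locate the singularities of the value function.

**Lemma 4.** The function $V$ is even, $V\ge PV$ on $\mathbb R$, and $V<1$ on $\mathcal X$. Moreover:

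1. $V(x)=c|x|^\kappa+o(|x|^\kappa)$ as $x\to0$, with $c>0$.
2. For each $j\ge0$, $V$ is $C^j$ on $(0,\xi_j)$, and $|V^{(j)}(x)|\le C_jx^{\kappa-j}$ there.
3. $V$ jumps at $\xi_0$. For $j\ge1$, on compact subintervals of $(0,\xi_{j-1}]$, $V^{(j-1)}$ is Lipschitz and $V^{(j)}$ is piecewise Lipschitz. The function $V^{(j)}$ jumps at $\xi_j$, and for $j\le m$ all its jumps lie in $\mathcal Z$.

*Proof.* Evenness and $V\ge PV$ are immediate. Ville's inequality for the martingale $|x(l)|^\kappa$ gives $V(x)\le(|x|/R)^\kappa$. Hence $V\le\mathbb E\min\{1,|A|^\kappa\}<1$ on $\mathcal X$.

Item 1 is the Cramér–Lundberg theorem [15, Ch. XII]. It states that if a random walk has nonlattice steps $Y$ with $\mathbb Ee^{\kappa Y}=1$ and $\mathbb E[|Y|e^{\kappa Y}]<\infty$, then its supremum exceeds $t$ with probability asymptotic to $ce^{-\kappa t}$, where $c>0$. Take $Y=\log|A|$.

For $0<x\le R$, the Bellman equation reads

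$$(a+b)\,xV(x)=\int_0^{ax}V+\int_0^{bx}V.$$

So $V$ is locally Lipschitz on $(0,R]$, and it jumps to $1$ at $R$. Put $V_0=V$ and

$$V_{j+1}(x)=-V_j(x)+\frac{aV_j(ax)+bV_j(bx)}{a+b}.$$

Differentiation gives $xV'=V_1$ almost everywhere on $(0,R)$.

The function $V_j$ is a linear combination of the dilates $V(a^ib^{i'}x)$ with $i+i'\le j$. The largest dilation factor is $a^j$, and its coefficient is positive. Thus $V_j=O(x^\kappa)$, and $V_j$ is locally Lipschitz on $(0,\xi_j]$, locally piecewise Lipschitz on $(0,\infty)$, and discontinuous at $\xi_j$. Since $x\,d/dx$ commutes with dilations, $xV_j'=V_{j+1}$ almost everywhere on $(0,\xi_j)$. By induction, $x^jV^{(j)}$ equals $V_j$ plus a combination of $V_0,\dots,V_{j-1}$ on $(0,\xi_{j-1})$, away from the jumps. Items 2 and 3 follow. ∎

A small gap at the single state $x_0$ forces a good approximation of $V$ at every scale.

**Lemma 5.** Let $0<|x_0|<R$, and let $v$ be a safety certificate with gap $\delta$. Then

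$$\int_{-y}^y|v-V|\le C\delta y\qquad(0<y\le\sqrt a\,R).$$

*Proof.* The function $e=v-V$ is nonnegative, and $e\ge Pe$ on $\mathcal X$. Put $I(y)=\int_{-y}^ye$ and $b_1=\min\{b,1\}$.

For $y<|x_0|$, stop the system when it enters $[-y,y]$ or leaves $\mathcal X$. Since $\rho<1$, we have $x(l)\to0$ almost surely. So entry occurs first with probability at least $1-V(x_0)$. Given the preceding state, the entry point is uniform on an interval lying between $[-b_1y,b_1y]$ and $[-y,y]$. Optional stopping for the nonnegative supermartingale $e$ gives

$$\delta\ge(1-V(x_0))\,I(b_1y)/(2y).$$

This proves the claim for small $y$.

For $0<x\le R$, the inequality $e\ge Pe$ gives $e(x)+e(-x)\ge I(ax)/((a+b)x)$. Integrating over $[y/\sqrt a,y]$ yields $I(\sqrt a\,y)\le CI(y)$ for $y\le R$. Finitely many applications give $I(\sqrt a\,R)\le C\delta$, which covers the remaining $y$. ∎

**Proposition 1.** Under Assumption 1 and for large $N$, every safety certificate in $\mathcal P(d,B)$ has gap at least $c(N^{-\mu}+1/d)$. If $R=1$, its gap is also at least $c(dN)^{-1/2}$.

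*Proof.* We may assume that the gap $\delta$ is at most $1$. By Lemma 5, the integral of $|v|$ over $[-\sqrt aR,\sqrt aR]$ is bounded. By (F3) and (F2), $|v|\le Cd^2$ on this interval and $|v|\le e^{Cd}$ on any fixed disc. Also, $|v(z)|\le B/(1-|z|)$ for $|z|<1$. Hence $|v|\le e^{CN}$ on any fixed compact subset of the open unit disc.

Apply Lemma 1 to $F=V$ three times, with small fixed radii.

- At $\xi_m<1$, with $s=m$, Lemmas 4 and 5 give $\delta\ge cN^{-m-1}$.
- At $0$, take $s=\kappa$; by Assumption 1, $|x|^\kappa$ is not a polynomial. Summing Lemma 5 over dyadic shells bounds the weighted integral in Lemma 1 by $C\delta/N$. So $\delta\ge cN^{-\kappa}$.
- At $R$, take $s=0$ and use $d$ in place of $N$. For finite $d$, this gives $\delta\ge c/d$.

Now let $R=1$, so that $\mu=2$. If $d>N^3$, then $(dN)^{-1/2}<N^{-2}$ and we are done. Otherwise $|v|\le e^{CN}$ on $[1,\sqrt a]$. The same holds on the closed unit disc, where $|v|\le\min\{(d+1)B,e^{Cd}\}$.

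Put $J(z)=(z+1/z)/2$ and write $v(z)+v(1/z)=Q(J(z))$, where $\deg Q\le d$. Then $|Q|\le e^{CN}$ on $[-1,J(\sqrt a)]$, and $1$ is an interior point of this interval. Let $r=r_0\sqrt{N/d}$ with $r_0$ small and fixed. For $|z-1|\le r$,

$$|J(z)-1|=\frac{|z-1|^2}{2|z|}\le r^2.$$

By (F2), $|Q(J(z))|\le e^{CN+Cdr^2}\le e^{C'N}$. One of $z$ and $1/z$ lies in the closed unit disc, so $|v(z)|\le e^{C''N}$ for $|z-1|\le r$. Since $r\ge r_0/N$, Lemma 1 applies at $1$ with $s=0$. It gives $\delta\ge cr/N\asymp(dN)^{-1/2}$. ∎

We next construct solutions of (4) that match these bounds.

**Proposition 2.** Let Assumption 1 hold, let $\nu$ be a large integer, and let $k\le\nu^\kappa$ be a positive odd integer. Put $w=1$, $k^{-1/2}$ or $k^{-1}$ according as $R<1$, $R=1$ or $R>1$, and put $\eta=\nu^{-\mu}+w/\nu$. Then (4) has a solution in $\mathcal P(C\nu k,e^{C\nu})$ with gap at most $C\eta$.

*Proof.* Fix $\ell=4a\max\{R,1\}$, $L=2a\ell$ and an integer $M\ge2\kappa$. Call a polynomial *admissible* if it has degree at most $C\nu k$ and modulus at most $e^{C\nu}$ on the unit disc. By (F1), it suffices to find admissible $v,s_0,s_1$.

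Call a nonnegative function on $[-L,L]$ *small* if it is $O(1)$, has integral $O(\eta)$, and is $O(\eta)$ at $\pm x_0$ and on a fixed neighborhood of $0$. All truncations are taken on a fixed ball that contains every argument at which they are evaluated in Steps 1–4.

*Step 1: splitting the value function.* Put $G=V/x^2$, with $G(0)=0$. We write $G=G_0+G_1+G_2$ with bounded even summands that do not depend on $\nu$ or $k$.

Fix an integer $j_0\ge\max\{m,\kappa+M\}$. Let $G_0$ be $G$ times a smooth even cutoff that is supported in $(-\xi_{j_0},\xi_{j_0})$ and equals $1$ near $0$. The other summands are chosen as follows.

- If $R<1$, take $G_2=0$.
- If $R=1$, take $G_2=(1-V(1))\,1_{\{|x|>1\}}$.
- If $R>1$, let $G_1=G-G_0$ on $[0,\xi_{m-1}]$. Continue it to the right by its left Taylor polynomial of degree $m-1$, smoothly cut off. Then $G_2=0$ on $[0,\xi_{m-1}]\supseteq[0,1]$.

In each case, Lemma 4 shows that the distribution $\sigma=G_1^{(m+1)}$ is a finite measure supported away from $0$. It consists of a bounded density and atoms in $\pm\mathcal Z$.

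*Step 2: a polynomial majorant.* We construct an admissible $p$ with

$$0\le p-G\le C\nu^{2-\kappa}(1+\nu|x|)^{-M}+(\text{a small function})\quad\text{on }[-L,L]. \tag{5}$$

For $G_0$, Lemma 4 gives $|G_0^{(j)}(x)|\le C|x|^{\kappa-2-j}$ for $j\le j_0$ and $x\neq0$. Hence $G_0(x-y)$ differs from its Taylor polynomial of degree $j_0-1$ at $x$ by at most $C|y|^{j_0}|x|^{\kappa-2-j_0}$. This is Taylor's theorem for $|y|\le|x|/2$, and it holds term by term otherwise. Use this bound and the vanishing moments of $K$ when $|x|>1/\nu$. Use $|G_0(x)|\le C|x|^{\kappa-2}$ when $|x|\le1/\nu$. The result is

$$|G_0-K_\nu*G_0|(x)\le C\nu^{2-\kappa}E_M(\nu x). \tag{6}$$

For $G_1$, the Taylor remainder after degree $m$ is at most $|y|^m|\sigma|([x-|y|,x+|y|])$. Integration against $|K_\nu|$ gives

$$|G_1-K_\nu*G_1|(x)\le C\nu^{-m}\int E_M(\nu(x-t))\,d|\sigma|(t). \tag{7}$$

The right side has integral $O(\nu^{-m-1})$, and it is $O(\nu^{-m-1})$ away from the atoms. So it is small. Add the right sides of (6) and (7) to $K_\nu*(G_0+G_1)$, truncate, and add $e^{-\nu}$. This gives an admissible majorant of $G_0+G_1$ with an error of the form (5).

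For $G_2$, let $S$ and $E$ be truncations of $K_\nu*1_{(0,\infty)}$ and $E_M(\nu\,\cdot)$. By Lemmas 2 and 3, $S\circ g_\xi$ and $E\circ g_\xi$ are admissible, uniformly in $\xi\in[1,L]$. On $[-L,L]$ they satisfy

$$|S(g_\xi(x))-1_{\{x>\xi\}}|\le CE(g_\xi(x))\le C'\big[(1+\nu|x-\xi|/w_\xi)^{-M}+\nu^{-M}\big]. \tag{8}$$

It suffices to majorize $G_2^+=G_21_{(0,\infty)}$ and add the reflected polynomial. If $R=1$, (8) with $\xi=1$ does this with a small error.

If $R>1$, the quotient $G_2^+(x)/(x-1)$ is left-continuous and piecewise Lipschitz on $(1,L]$. This is clear if $\xi_{m-1}>1$. If $\xi_{m-1}=1$, it holds because $G_2(1+)=0$ and $G_2'$ is Lipschitz just to the right of $1$. Thus

$$G_2^+(x)=(x-1)\int1_{\{x>\xi\}}\,d\vartheta(\xi)\qquad(|x|\le L),$$

where $\vartheta$ is a signed measure on $[\xi_{m-1},L]$ with a bounded density and atoms in $\mathcal Z$.

Put $\beta_\xi=k^{-1/2}+\xi-1$, so that $w_\xi\le\beta_\xi$ and $\beta_\xi w_\xi=1/k$. The polynomial $\hat E_\xi=(\beta_\xi+(x-1)^2/\beta_\xi)\,E(g_\xi)$ is admissible, and

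$$|x-1|\,E(g_\xi(x))\le\hat E_\xi(x)\le C\beta_\xi(1+\nu|x-\xi|/w_\xi)^{2-M}+C\sqrt k\,\nu^{-M}.$$

Therefore $(x-1)\int S(g_\xi)\,d\vartheta+C\int\hat E_\xi\,d|\vartheta|$ is an admissible majorant of $G_2^+$. Its error is $O(\int\hat E_\xi\,d|\vartheta|)$.

This error is bounded, has integral $O(1/(k\nu)+\nu^{-\kappa})$, and is $O(\nu^{-\kappa})$ away from the support of $\vartheta$. If $|x_0|$ lies in that support, then $|x_0|>1$. For $\xi$ near $|x_0|$, we then have $w_\xi\asymp1/k$ and $\vartheta$ has a bounded density, so the error at $|x_0|$ is $O(\eta)$. The error is therefore small, and (5) is proved.

*Step 3: the multiplier $s_1$.* Put $g=h$ if $R<1$. Otherwise put $g(x)=g_{R^2}(x^2)$, using Lemma 3 with $L^2$ in place of $L$. Then $g/h$ is a nonnegative polynomial. It is $O(k)$ on the unit disc, by the maximum principle if $R\ne1$ and by Bernstein's inequality for $g_1'$ if $R=1$.

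Let $\phi(y)=|y|^{-1/2}1_{\{y<0\}}$. The function $K*\phi$ is bounded. By the vanishing moments and rapid decay of $K$, it differs from $\phi$ by $O(|y|^{-M-1})$ for $|y|\ge1$. Hence

$$y\,(K*\phi)(y)^2=-1_{\{y\le0\}}+O((1+|y|)^{-M}).$$

Let $Y$ be a truncation of $\sqrt\nu\,(K*\phi)(\nu\,\cdot)$, and put $s_1=(g/h)\,Y(g)^2$. This polynomial is admissible and nonnegative on $\mathbb R$, and

$$|s_1h+1_{\mathcal X}|\le CE(g)\le C'x^2E(g)+C'\eta\quad\text{on }[-L,L].$$

The last inequality holds because $E(g)$ is small. Replace $p$ by $p+C'E(g)$, which preserves (5). Since $V\ge1-1_{\mathcal X}$, we now have

$$x^2p+C'\eta\ge1+s_1h\quad\text{on }[-L,L]. \tag{9}$$

*Step 4: restoring the Bellman inequality.* For $F\ge0$ and $x\ne0$, we have $PF(x)\le C|x|^{-1}\int_{-a|x|}^{a|x|}F$. Together with $V\ge PV$ and (5), this gives, for $|x|\le2\ell$,

$$x^2p-P[x^2p]\ge-P[x^2(p-G)]\ge-C\eta x^2-C\nu^{2-\kappa}x^2(1+\nu|x|)^{-3}. \tag{10}$$

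The first term is absorbed by a multiple of $x^2$, because $P[x^2]=\rho x^2$. For the second, write a truncation of $E_5(\nu x)$ as $\Psi(x^2)$, and put

$$\Phi(t)=\nu^4\int_0^t\int_s^{4L^2}\Psi(y)\,dy\,ds.$$

On $[0,L^2]$, the polynomial $\Phi$ is concave, $\Phi'(t)\asymp\nu^2(1+\nu^2t)^{-3/2}$, and $0\le\Phi\le C$. For $|x|\le2\ell$, Jensen's inequality gives

$$\Phi(x^2)-\mathbb E\,\Phi(A^2x^2)\ge\Phi(x^2)-\Phi(\rho x^2)\ge c\nu^2x^2(1+\nu|x|)^{-3}.$$

For a large constant $C_1$, define the admissible polynomial

$$u=x^2p+C_1\big(\eta+\eta x^2+\nu^{-\kappa}\Phi(x^2)\big).$$

By (5), (9) and (10), we have $u(x_0)\le V(x_0)+C\eta$, and on $[-2\ell,2\ell]$,

$$u\ge0,\qquad u-1-s_1h\ge0,\qquad u-Pu\ge\eta x^2.$$

*Step 5: extension to the real line.* Choose an even $D\in[\nu,C\nu k]$ that bounds the degrees of $u$, $Pu$ and $s_1h$. These polynomials are $O(1)$ on $[-2\ell,2\ell]$. By (F2), they are $O((x/\ell)^D)$ outside that interval.

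Put $v=u+C_2(x/\ell)^D$ with $C_2$ large. Then $v\ge0$ and $v-1-s_1h\ge0$ on $\mathbb R$, and the gap is still $O(\eta)$. Since $P[x^D]\le a^Dx^D$, there is $C_3$ with

$$v-Pv\ge\eta x^21_{\{|x|\le2\ell\}}-C_3(ax/\ell)^D\quad\text{on }\mathbb R.$$

Take $s_0=2C_3(a/\ell)^Dx^{D-2}$. For $|x|\ge2R$, we have $s_0h\ge C_3(ax/\ell)^D$. For $|x|\le2R$, we have $v-Pv+s_0h\ge(\eta-C2^{-D})x^2\ge0$. All polynomials in (4) are thus nonnegative on $\mathbb R$, and hence SOS. ∎

**Theorem 1.** For system (3) under Assumption 1, and for all sufficiently large $N=\min\{d,\log B\}$,

$$\Delta_S(d,B)\asymp\begin{cases}N^{-1},&R<1,\\ N^{-2}+(dN)^{-1/2},&R=1,\\ N^{-\min\{2+\lfloor\log_aR\rfloor,\ \kappa\}}+d^{-1},&R>1.\end{cases}$$

In particular, $\Delta_S(\infty,B)>0$ for every finite $B$.

*Proof.* Every solution of (4) satisfies (1), so Proposition 1 gives the lower bounds.

For the upper bounds, apply Proposition 2 with $\nu=\lfloor cN\rfloor$ and with $k$ the largest odd integer not exceeding $\min\{d/N,\nu^\kappa\}$. For small $c$, the solution lies in $\mathcal P(d,B)$. If $d/N\le\nu^\kappa$, then $w/\nu$ has order $1/N$, $(dN)^{-1/2}$ or $1/d$ in the three cases. Otherwise $w/\nu=O(\nu^{-\mu})$.

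The last assertion follows because $\Delta_S$ is nonincreasing in $B$. ∎

**Remark 1.** Proposition 1 uses only condition (1) and the bounds on $v$. So neither unbounded multipliers nor a different encoding of (1) can improve the order of the gap.

## IV. Reach-avoid Verification

We now allow any dimension and nonlinear dynamics. Subsection A determines the gap under a coefficient bound. Subsection B treats a shift of the origin and tolerance to rounding. Both use the following assumptions.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal X_r$ are semi-algebraic, $x_0$ is interior to $\mathcal Y$, and a bounded set $\Omega$ contains $\mathcal X$ and $f(\mathcal Y\times\Theta)$. For $x\in\mathcal Y$, the state $f(x,\theta)$ has a density $\pi_x$, and

$$\|\pi_x\|_\infty\le C,\qquad\|\pi_x-\pi_{x'}\|_1\le C|x-x'|,\qquad\mathbb E_x[\tau]\le C\qquad(x,x'\in\mathcal Y).$$

**Assumption 3.** There are an open box $U=I\times U'\subset\mathbb R\times\mathbb R^{n-1}$ and a time $l$ such that the law of $x(l\wedge\tau)$ dominates a positive multiple of Lebesgue measure on $U$. For a set of $y\in U'$ of positive measure, $W(\cdot,y)$ has distinct one-sided limits at some point of $I$. For $n=1$, the variable $y$ is omitted.

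The density conditions hold, for example, for polynomial dynamics with additive noise uniform on a box. Under Assumption 2, $W=PW$ is Lipschitz on $\mathcal Y$. It therefore jumps across any smooth piece of the target boundary along which its limit from $\mathcal Y$ is below $1$.

### A. Reach-avoid Verification I

Let $\Delta_{RA}(d,B)$ be the infimum of the gap over reach-avoid certificates in $\mathcal P(d,B)$, with $\gamma$ free.

**Lemma 6.** Let Assumptions 2 and 3 hold. Let $v_j$ be certificates with gaps $\delta_j$, and suppose that $N_j\to\infty$ and $N_j\delta_j\to0$. Then there are $y\in U'$, a jump point $\xi\in I$ of $W(\cdot,y)$, and a subsequence along which

$$N_j\int_I|W(t,y)-v_j(t,y)|\,dt\to0. \tag{11}$$

*Proof.* Put $\sigma=l\wedge\tau$. By Assumption 3, $W(x_0)=\mathbb E\,W(x(\sigma))>0$. Let $v$ be a certificate with gap $\delta\le W(x_0)/2$. Since $v\le W\le1$, its discount factor satisfies $\gamma\ge v(x_0)\ge W(x_0)/2$. Iterating (2) gives

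$$v(x_0)\le\mathbb E[\gamma^\sigma v(x(\sigma))]\le W(x_0)-\gamma^l\,\mathbb E[(W-v)(x(\sigma))].$$

Hence $\int_U|W-v|\le C\delta$. The left side of (11) thus tends to zero in $L^1(U')$, and so almost everywhere along a subsequence. Choose such a $y$ for which $W(\cdot,y)$ jumps. ∎

**Proposition 3.** Let Assumption 2 hold, and fix $\ell\ge\sqrt n$ with $\Omega\subseteq\{|x|\le\ell/2\}$. For every large integer $\nu$, there are an even $D\le C\nu$ and $v\in\mathcal P(D,e^{C\nu})$ such that $|v|\le C$ on $\Omega$, $W(x_0)-v(x_0)\le C/\nu$, and

$$\begin{cases}\gamma Pv-v\ge1/(2\nu)&\text{on }\mathcal Y,\text{ for all }\gamma\in[1-1/(2\nu),1],\\ v\le W-1/\nu&\text{for }|x|\le2\ell,\\ v\le-(|x|/\ell)^D&\text{for }|x|>2\ell.\end{cases} \tag{12}$$

In particular, $v$ is a reach-avoid certificate.

*Proof.* Put $T(x)=\mathbb E_x[\tau]$. Then $T=1+PT$ on $\mathcal Y$ and $T=0$ elsewhere. For $\lambda\in[0,1]$, the function $F=W-\lambda T$ satisfies $PF-F=\lambda$ on $\mathcal Y$. It is bounded and Lipschitz on each of $\mathcal Y$, $\mathcal X_r$ and $\mathbb R^n\setminus\mathcal X$, uniformly in $\lambda$. With $\Gamma=\partial\mathcal X\cup\partial\mathcal X_r$, it follows that

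$$|F-K_\nu*F|(x)\le C/\nu+C(1+\nu\operatorname{dist}(x,\Gamma))^{-n-1}.$$

The set $\Gamma$ is a bounded subset of a proper algebraic set, so its $1/\nu$-neighborhood $\Gamma_\nu$ has volume $O(1/\nu)$ [16]. Put

$$H(x)=\nu^n\int_{\Gamma_\nu}E_{n+1}(\nu(x-y))\,dy.$$

This function has Fourier support in the ball of radius $\nu$, and

$$c(1+\nu\operatorname{dist}(x,\Gamma))^{-n-1}\le H(x)\le C,\qquad\int H\le C/\nu,\qquad H(x_0)\le C/\nu.$$

Truncating $K_\nu*F-C(H+1/\nu)$, with $C$ large, gives a polynomial $u$ such that

$$F-C'(H+1/\nu)\le u\le F-1/\nu\qquad(|x|\le2\ell).$$

The densities are bounded, so $PH\le C/\nu$ on $\mathcal Y$. Hence $Pu-u\ge\lambda-C_1/\nu$ on $\mathcal Y$, with $C_1$ independent of $\lambda$. Take $\lambda=(C_1+2)/\nu$.

Choose an even $D\in[\nu,C\nu]$ with $D\ge\deg u$. By (F2) along lines through $0$, $|u|\le C(|x|/\ell)^D$ for $|x|>2\ell$. Put $v=u-C_2(|x|/\ell)^D$ with $C_2$ large. The last two lines of (12) follow.

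On $\Omega$ the correction is $O(2^{-D})$. So the gap is $O(1/\nu)$, and $Pv-v\ge1/\nu$ on $\mathcal Y$. Since $Pv\le1$, the first line of (12) follows. Lemma 2 and (F1) bound the coefficients. ∎

**Theorem 2.** Let Assumptions 2 and 3 hold with $\overline U\subset(-1,1)^n$. For all sufficiently large $N$,

$$\Delta_{RA}(d,B)\asymp\frac1d+\frac1{\log B}.$$

The upper bound is attained for every $\gamma\in[1-c/N,1]$. Moreover, $\Delta_{RA}(\infty,B)>0$ for every finite $B$.

*Proof.* Proposition 3 with $\nu=\lfloor cN\rfloor$ gives the upper bound.

If the lower bound fails, there are certificates $v_j\in\mathcal P(d_j,B_j)$ with $N_j=\min\{d_j,\log B_j\}\to\infty$ and $N_j\delta_j\to0$. Take $y,\xi$ from Lemma 6. On a small fixed disc about $\xi$, we have $|v_j(z,y)|\le CB_j$, because $(z,y)$ stays in a compact subset of the open unit polydisc. We also have $|v_j(z,y)|\le e^{Cd_j}$, by (11), (F3) and (F2). Thus $|v_j(z,y)|\le e^{CN_j}$, and Lemma 1 with $s=0$ contradicts (11).

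The last assertion follows by monotonicity in $B$. ∎

**Remark 2.** The lower bound uses (2) only on $\Omega$. It also covers the condition of [3], which has an additional constant $\beta\ge0$. Indeed, put $t=\beta/(1-\gamma)$. A solution $\tilde v$ of that condition yields the solution $v=(\tilde v+t)/(1+t)$ of (2) on the same domain. It certifies the same threshold, and $\|v\|\le\max\{\|\tilde v\|,1\}$.

### B. Reach-avoid Verification II

Theorem 2 needs the jump to lie in $(-1,1)^n$. This hypothesis cannot be dropped. We now expand certificates about an origin $o$, writing $v=\sum_\alpha c_\alpha(x-o)^\alpha$.

**Theorem 3.** Let Assumptions 2 and 3 hold. Fix $B>0$ and an origin $o$ with $x_1-o_1\ge2$ on $\Omega$. For large $d$, the infimum of the gap over certificates of degree at most $d$ with all $|c_\alpha|\le B$ has order $1/d$.

*Proof.* The lower bound follows from the proof of Theorem 2 with $N_j=d_j$, which does not use the location of $U$.

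For the upper bound, choose $L$ with $x_1-o_1\le L$ on $\Omega$. By Runge's theorem, some real polynomial $\chi_0$ is within $1/10$ of $0$ on the unit disc and within $1/10$ of $1$ on $[2,L]$. For odd $j$, the majority polynomial $M_j(t)=\sum_{i>j/2}\binom jit^i(1-t)^{j-i}$ satisfies $M_j(1-t)=1-M_j(t)$. It also satisfies $|M_j(t)|\le(2/3)^j$ for complex $|t|\le1/10$.

Take $v$ from Proposition 3, and put $\hat v=v\cdot M_j(\chi_0(x_1-o_1))^2$, with $j$ about a large constant times $\nu$. On the unit polydisc about $o$, we have $|v|\le e^{C\nu}$, and hence $|\hat v|\le e^{-\nu}\le B$. By (F1), this bounds the coefficients. The added factor is nonnegative, so $\hat v\le0$ off $\mathcal X$. On $\Omega$, $\hat v-v=O(e^{-\nu})$, which the slack in (12) absorbs. So $\hat v$ is a certificate of degree $O(\nu)$ with gap $O(1/\nu)$. ∎

The shift makes the coefficients small, but it does not make them less sensitive. Call a certificate *$\zeta$-tolerant* about $o$ if $\sum_\alpha c_\alpha(1+\varepsilon_\alpha)(x-o)^\alpha$ is a certificate whenever all $|\varepsilon_\alpha|\le\zeta$. Rescaling the coordinates does not change this notion.

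**Theorem 4.** Under Assumptions 2 and 3, the infimum of the gap over $\zeta$-tolerant certificates, of all degrees and about all origins, has order $1/\log(1/\zeta)$ as $\zeta\to0$.

*Proof.* For the upper bound, take $o=0$ and $v$ from Proposition 3, with $\nu=\lfloor c\log(1/\zeta)\rfloor$. A perturbation changes $v(x)$ by at most $\zeta e^{C\nu}\max\{1,|x|\}^D$. For small $c$, this is at most $1/(4\nu)$ when $|x|\le2\ell$, and at most $(|x|/\ell)^D$ otherwise. By (12), condition (2) is preserved.

If the lower bound fails, there are $\zeta_j$-tolerant certificates $v_j$ with $N_j=\log(1/\zeta_j)\to\infty$ and $N_j\delta_j\to0$. Take $y,\xi$ from Lemma 6, and fix $r>0$ with $[\xi-2r,\xi+2r]\subset I$.

Fix a large $j$, and write $v_j=\sum c_\alpha(x-o)^\alpha$ about its own origin. Every perturbation of $v_j$ lies below $W$. Choosing the signs of the $\varepsilon_\alpha$ at each point gives

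$$\zeta_j\sum_\alpha|c_\alpha|\,|(x-o)^\alpha|\le W(x)-v_j(x).$$

On one of the intervals $[\xi-2r,\xi-r]$ and $[\xi+r,\xi+2r]$, every $t$ satisfies $|t-o_1|\ge|\xi-o_1|+r$. For such $t$, the sum at $x=(t,y)$ dominates $|v_j(z,y)|$ on the disc $|z-\xi|\le r$. Integrating in $t$ and using (11) gives $|v_j(z,y)|\le e^{N_j}/r$ on that disc. Lemma 1 now contradicts (11). ∎

## V. Examples

Both examples of [1] use $x(l+1)=(-0.5+\theta(l))x(l)$, with $\theta(l)$ uniform on $[-1,1]$, $\mathcal X=[-1,1]$ and $x_0=-0.8$.

**Example 1 (Safety Verification).** Here $a=3/2$, $b=1/2$, $R=1$ and $\rho=7/12$. We have

$$\mathbb E|A|^s=\frac{(3/2)^{s+1}+(1/2)^{s+1}}{2(s+1)},$$

which is below $1$ at $s=5$ and above $1$ at $s=6$. So $5<\kappa<6$. Also $m=1$ and $\mathcal Z=\{2/3,1,2\}$, so Assumption 1 holds. Theorem 1 gives

$$\Delta_S(d,B)\asymp\frac1d+\frac1{\sqrt{d\log B}}+\frac1{\log^2B}.$$

Thus increasing the degree beyond order $\log^3B$ improves the gap by at most a constant factor. To reach a gap $\delta$ with the least degree, of order $1/\delta$, one needs $\log B$ of order $1/\delta$. To reach it with the least $\log B$, of order $\delta^{-1/2}$, one needs degree of order $\delta^{-3/2}$.

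A change of units gives $\mathcal X=[-R,R]$ and $x_0=-0.8R$. Assumption 1 still holds, since $4/5$ is not a product of powers of $2$ and $3$. For each fixed $R$, we obtain $\Delta_S(\infty,B)\asymp(\log B)^{-\mu}$ with the following exponents.

| $R$ | $(0,1)$ | $[1,\frac32)$ | $[\frac32,\frac94)$ | $[\frac94,\frac{27}8)$ | $[\frac{27}8,\frac{81}{16})$ | $[\frac{81}{16},\infty)$ |
|---|---|---|---|---|---|---|
| $\mu$ | $1$ | $2$ | $3$ | $4$ | $5$ | $\kappa\approx5.21$ |

**Example 2 (Reach-avoid Verification).** Take $\mathcal X=[-1,1]$ and $\mathcal X_r=[-0.1,0.1]$. For $x\in\mathcal Y$, the next state is uniform between $-1.5x$ and $0.5x$. Its density is at most $5$ and is Lipschitz in $x$ in the $L^1$ norm. Each step enters the target with probability at least $0.1$, so $\mathbb E_x[\tau]\le10$. Assumption 2 holds.

The state $x(1)$ is uniform on $[-0.4,1.2]$. From any state in $\mathcal Y$, seven consecutive gains below $-1.4$ lead out of $\mathcal X$ without meeting the target. So $W\le1-20^{-7}$ on $\mathcal Y$, and $W$ jumps at $0.1$. Assumption 3 holds with $U=(0,0.2)$ and $l=1$.

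Theorem 2 gives $\Delta_{RA}(d,B)\asymp1/d+1/\log B$. By Theorem 4, a certificate with gap $\delta$ that survives worst-case rounding of its monomial coefficients needs $\Omega(1/\delta)$ bits of relative precision, and this order suffices.

## VI. Conclusion

For the two classes studied here, we obtained matching upper and lower bounds on the probability lost by restricting the degree and the monomial coefficients of a barrier certificate. In both examples of [1], some thresholds strictly below the true probability cannot be certified at any degree with coefficients in $[-100,100]$.

The estimates are asymptotic, and we have not computed the size of the gap at $B=100$. They are specific to monomial coefficients and do not assert a similar obstruction for other bases. The initial states and tail exponents excluded by Assumption 1 remain untreated.

## Appendix

**Proof of Lemma 3.** Write $w=w_\xi$, $\varepsilon=\xi-1$ and $J(z)=(z+1/z)/2$.

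*Step 1: construction.* With $T_k$ the Chebyshev polynomial, put

$$Q(y)=\Big(\frac{T_k(t)}{kt}\Big)^2,\qquad t=\frac{y-J(\xi)}{2J(L+1)}.$$

Since $k$ is odd, $Q$ is a polynomial of degree $2k-2$, and $|T_k(t)|=|\sin(k\arcsin t)|$ for $|t|\le1$. Hence, for real $|y|\le J(L+1)$,

$$0\le Q(y)\le\min\{1,\ C(k|y-J(\xi)|)^{-2}\},$$

and $Q(y)\ge0.9$ when $|y-J(\xi)|\le c_1/k$, for a small constant $c_1$.

Write $Q(J(z))=q(z)+q(1/z)$, where $q$ is a real polynomial of degree at most $2k-2$. Then $2\operatorname{Re}q(e^{i\varphi})=Q(\cos\varphi)$. So on $(-1,1)$, the function $2q$ is the Poisson integral of $Q(\cos\varphi)$, and $0\le q\le1/2$ on $[-1,1]$. Define

$$g_\xi(x)=\frac1w\int_\xi^xq(t)^2\,dt.$$

The degree bound, the continuity in $\xi$ and item 1 are clear.

*Step 2: the upper bound.* For $|\varphi|\le\pi$ and $1\le x\le L+1$,

$$|\cos\varphi-J(\xi)|\ge c|\varphi|(|\varphi|+\varepsilon),\qquad|J(x)-J(\xi)|\asymp|x-\xi|(|x-\xi|+\varepsilon). \tag{13}$$

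Also,

$$\int_0^\infty\min\{1,(kt(t+\varepsilon))^{-2}\}\,dt\le C\min\{k^{-1/2},(k\varepsilon)^{-1}\}\le C'w.$$

For $-L\le x\le-1$, we have $Q(J(x))\le C/k^2\le C'w$. Since $Q^2\le Q$ on these ranges, it follows that

$$\int_{-\pi}^\pi Q(\cos\varphi)^2\,d\varphi\le Cw,\qquad\int_{1\le|x|\le L}Q(J(x))^2\,dx\le Cw.$$

Parseval's identity now gives $\int_{-\pi}^\pi|q(e^{i\varphi})|^2d\varphi\le Cw$. Integration along the unit circle and the maximum principle give $|\int_1^zq^2|\le Cw$ for $|z|\le1$. In particular, $\int_{-1}^1q^2\le Cw$. The identity $q(x)=Q(J(x))-q(1/x)$ then yields $\int_{-L}^Lq^2\le Cw$. This proves item 2.

*Step 3: the lower bound.* It suffices to show that $q(x)\ge0.2$ when $|x-\xi|\le c_2w$, for a small constant $c_2$.

Suppose first that $x\ge1$. Since $w^2\le1/k$ and $w\varepsilon\le1/k$, (13) gives $|J(x)-J(\xi)|\le c_1/k$. Hence $q(x)=Q(J(x))-q(1/x)\ge0.4$.

Suppose next that $x<1$. Then both $\varepsilon$ and $1-x$ are at most $c_2k^{-1/2}$. For $c_2\le\sqrt{c_1}$, we have $Q(\cos\varphi)\ge0.9$ on the arc $|\varphi|\le\sqrt{c_1/k}$. If $c_2/\sqrt{c_1}$ is small, the Poisson kernel at $x$ gives this arc mass at least $1/2$. Hence $2q(x)\ge0.45$. This proves item 3. ∎
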